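# Self-Intersections Determine the Optimal Rate under Markov-Chain Sampling of Strongly Convex Functions with a Common Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study first-order methods that see one function $f_{v_t}$ at step $t$, where the states $v_t$ are observed but not chosen. All the functions are $L$-smooth and $\mu$-strongly convex, and they share a minimizer. Even (2023) showed that Markov chain SGD then needs $O(\kappa\ln(1/\varepsilon))$ steps, where $\kappa=L/\mu$, however slowly the chain mixes. We determine how far this rate can be improved when the dimension is unrestricted.

For every fixed sequence of states we compute the exact minimax distance to the minimizer. A single online token algorithm attains it for all sequences and horizons. For every finite Markov chain, with the functions fixed before the trajectory is drawn, we prove a lower bound that matches this algorithm up to a constant factor in $\ln(1/\varepsilon)$, at any fixed confidence level. The governing quantity is the time the trajectory takes to intersect itself $\kappa$ times. For the lazy random walk on a large torus, the optimal number of steps per digit is of order $\kappa^{2/3}$ in dimension one, $\kappa/\ln\kappa$ in dimension two, and $\kappa$ in higher dimensions.

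## 1 Introduction

Let $\mathcal V$ be a set of $n$ states and $\pi$ a probability distribution on it. We want to minimize
$$f(x)=\mathbb E_{v\sim\pi}[f_v(x)],\qquad x\in\mathbb R^d .$$
At step $t$ we may only query $f_{v_t}$, and the sequence $(v_t)$ is outside our control. Typically it is a Markov chain. The basic method is Markov chain SGD (MC-SGD), $x_{t+1}=x_t-\gamma\nabla f_{v_t}(x_t)$. We work in the following setting.

**Assumption 1.** Each $f_v$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$. We write $\kappa=L/\mu$ and $q=1/\kappa$.

**Assumption 2 (Interpolation).** All the $f_v$ have the same minimizer $x^\star$.

Under these assumptions, Theorem 3 of Even (2023) gives $\|x_T-x^\star\|^2\le 2(1-\gamma\mu)^T\|x_0-x^\star\|^2$ for $\gamma<1/L$ and for every sequence $(v_t)$. The rate involves no mixing or hitting time, but it is not accelerated. If the chain never moves, Nesterov's method replaces $\kappa$ by $\sqrt\kappa$. We ask which chains allow an improvement, and by how much.

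### 1.1 Token algorithms and Markovian sampling

In a token algorithm, the states are the nodes of a network and the model travels along a random walk. Most guarantees for such methods deteriorate when the walk explores slowly.

Hendrikx (2022) lets the walk mix between updates. The bounds for variance-reduced methods involve hitting, target or cover times (Even, 2023; Powell and Lyu, 2024; Zhu et al., 2026). Beznosikov et al. (2023) obtain an accelerated term $\tau_{\rm mix}\sqrt\kappa$, multiplied by a relative-noise factor. The lower bounds of Even (2023) and Beznosikov et al. (2023) concern classes that do not impose Assumptions 1 and 2 together, so they do not answer our question.

### 1.2 Acceleration under interpolation and exact rates

For independent samples, acceleration under interpolation and its limits are studied by Woodworth and Srebro (2021), Mishkin et al. (2024) and Novoselov et al. (2026). Nesterov's method with its usual parameters can diverge when the function changes between steps (Assran and Rabbat, 2020). Under independent uniform sampling, accelerated finite-sum methods need $O(n+\sqrt{n\kappa})$ steps per digit, even without interpolation. Some of them store one point per component (Lan and Zhou, 2018; Zhou et al., 2019), as ours does.

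The closest results concern a single function. Taylor and Drori (2023) introduced the Information-Theoretic Exact Method (ITEM), and Drori and Taylor (2022) proved that its bound on the distance to the minimizer is exactly optimal. Our algorithm and its potential extend the first paper, and our instance for a fixed sequence extends the second. In the opposite direction, Guille-Escuret et al. (2022) showed that gradient descent is exactly optimal on a class in which gradients at different points do not constrain each other. Our setting lies between these cases, since two gradients constrain each other when they come from the same state.

## 2 Markov chains preliminaries

Fix a sequence $(v_t)_{t\ge0}$. For an interval $J$ of times, let $N_v(J)$ be the number of visits to $v$ during $J$.

**Definition 1 (Self-intersections and blocks).** The number of self-intersections in $J$ is
$$I(J)=\#\{(s,t)\in J^2: v_s=v_t\}=\sum_v N_v(J)^2 .$$
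Let $S_0=0$ and $S_{k+1}=\min\{t>S_k: I([S_k,t))\ge\kappa\}$. The intervals $[S_k,S_{k+1})$ are the *blocks*. The number of blocks completed by time $T$ is $K_T=\max\{k:S_k\le T\}$.

Under concatenation of intervals, $I$ is superadditive and $\sqrt I$ is subadditive. Since $\max(|J|,|J|^2/n)\le I(J)\le|J|^2$, every block has length between $\sqrt\kappa$ and $\lceil\min(\kappa,\sqrt{n\kappa})\rceil$.

**Definition 2 (Gain).** Let $\beta_0=1$ and $\beta_{t+1}=\beta_t+h_t$, where $h_t$ is the positive solution of
$$h_t^2-(h_t^-)^2=q\,(\beta_{t+1}^2-\beta_t^2).\tag{1}$$
Here $h_t^-=h_s$ if $s<t$ is the time of the previous visit to $v_t$, and $h_t^-=0$ at a first visit. Equivalently, $(1-q)h_t^2=(h_t^-)^2+2q\beta_th_t$.

The logarithm of the gain counts blocks, as we prove in Appendix A.

**Proposition 1.** For every sequence, $\beta_T\ge\left(\frac{\kappa+1}{\kappa-1}\right)^T$. If $\kappa\ge2$, then
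$$2^{K_T/2}\le\beta_T\le 2^{48(K_T+1)} .$$

When $(v_t)$ is a Markov chain with transition matrix $P$, these quantities are random. For symmetric examples they are summarized by one number.

**Definition 3 (Self-intersection time).** Suppose that for every $k$ the return probability $P^k(v,v)$ does not depend on $v$, as for a random walk on a vertex-transitive graph. We set
$$G(T)=\sum_{0\le k<T}P^k(v,v),\qquad \tau_{\rm int}=\min\{T\ge 1:\ T\,G(T)\ge\kappa\}.$$

## 3 Contributions

In Section 4 we prove two lower bounds under Assumptions 1 and 2. Both hold for arbitrary randomized procedures in sufficiently high dimension.

The first concerns a fixed sequence: no procedure can guarantee to divide the distance to $x^\star$ by more than $\beta_T$. The hard functions depend on the sequence, so this does not yet give a lower bound for a random walk. The second bound uses a different construction, independent of the trajectory. It shows that on every finite Markov chain, gaining $Ck$ digits requires about $k$ blocks.

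In Section 5 we introduce MC-ITEM, a token algorithm with one vector and one scalar of memory per node. It divides the distance by $\beta_T$ along every sequence and needs no information on the chain. Without interpolation, it approaches a neighborhood of $x^\star$ at the same speed.

In Section 6 we deduce that the complexity is $\Theta(\tau_{\rm int}\ln(1/\varepsilon))$ for small $\varepsilon$ and for the chains of Definition 3, and we compute $\tau_{\rm int}$ on standard graphs.

## 4 Oracle complexity lower bounds under interpolation

A *procedure* is given $\mu$, $L$ and a starting point $z_0$, and runs as follows.

1. At each step $t<T$, it chooses a point $x_t$ and receives $f_{v_t}(x_t)$ and $\nabla f_{v_t}(x_t)$.
2. It outputs a point $\hat x$.

Its choices are measurable functions of the earlier answers, of a random seed, and of the whole sequence of states, including future ones. We make no linear-span assumption. An *admissible family* is a family $(f_v)$ that satisfies Assumptions 1 and 2 with $\|z_0-x^\star\|=R$, for a given $R>0$.

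### 4.1 A fixed sequence

**Theorem 1.** Fix $v_0,\dots,v_{T-1}$ and $\delta\in(0,1)$. For all sufficiently large $d$ and every procedure, there is an admissible family on $\mathbb R^d$ such that
$$\mathbb P\left(\|\hat x-x^\star\|\ge(1-\delta)\frac R{\beta_T}\right)\ge1-\delta .$$

### 4.2 A Markov chain

**Theorem 2.** There is a numerical constant $C$ with the following property. Let $\kappa\ge2$, let $(v_t)$ be a time-homogeneous Markov chain on a finite set with any initial law, and let $T,k\ge1$ and $\delta\in(0,1)$. For all sufficiently large $d$ and every procedure, there is an admissible family on $\mathbb R^d$, fixed before the trajectory is drawn, such that
$$\mathbb P\left(\|\hat x-x^\star\|\le e^{-Ck/\delta}R\right)\le\mathbb P(S_k<T)+\delta .$$

The chain need not be reversible, irreducible or aperiodic.

Both theorems are proved in Appendix B. In the instance for Theorem 2, each visit reveals a noisy copy of one hidden direction. The $j$-th visit to $v$ reveals a fraction of order $w_{v,j}/\kappa$ of it, and the construction allows any weights with $\sum_j1/w_{v,j}\le1$. A state that is visited $N$ times should therefore use $w_{v,j}=N$, and it then reveals $N^2/\kappa$ in total. This is how self-intersections enter.

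The number $N$ is not known in advance. However, the Markov property gives it a geometric tail, at a scale that depends only on $v$, and this is enough to fix the weights beforehand.

## 5 Analysis of Markov-Chain ITEM

ITEM maintains an aggregated point $z$ and the result $y$ of its last gradient step. Its analysis compares $z$ only with $x^\star$, so all states can share $z$. The point $y$ enters through a convexity inequality for one function, so we leave it at the node that produced it.

> **Algorithm 1: Markov Chain ITEM (MC-ITEM)**
>
> **Input:** $z_0$, $\mu$, $L$. The token holds $z_0$ and $\beta_0=1$. Each node $v$ holds $\bar h_v=0$ and $y_v=0$.
>
> **For** $t=0,1,\dots$, with $v=v_t$:
>
> 1. $h_t=\Big(q\beta_t+\sqrt{q^2\beta_t^2+(1-q)\bar h_v^2}\Big)\big/(1-q)$ and $\beta_{t+1}=\beta_t+h_t$.
> 2. $x_t=\theta_ty_v+(1-\theta_t)z_t$, where $\theta_t=\bar h_v^2/\big((1-q)h_t^2\big)$.
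> 3. $z_{t+1}=\Big(\beta_tz_t+h_t\big(x_t-\tfrac1\mu\nabla f_v(x_t)\big)\Big)\big/\beta_{t+1}$.
> 4. $y_v\leftarrow x_t-\tfrac1L\nabla f_v(x_t)$ and $\bar h_v\leftarrow h_t$.

With a single state, this is ITEM. At a first visit, it takes an MC-SGD step with stepsize $2/(L+\mu)$.

**Theorem 3 (MC-ITEM).** Let Assumption 1 hold, and let $x^\star$ satisfy $\|\nabla f_v(x^\star)\|\le\sigma_\star$ for all $v$. For every sequence $(v_t)$ and every $T$,
$$\|z_T-x^\star\|\le\frac{\|z_0-x^\star\|}{\beta_T}+\frac{2\sigma_\star}\mu .$$

The proof is in Appendix C. Under interpolation we have $\sigma_\star=0$, and Theorems 1 and 3 give the exact minimax error.

**Corollary 1 (Exact rate).** For every fixed sequence and every $T$,
$$\sup_d\ \inf_{\text{procedures}}\ \sup_{\text{admissible families}}\ \mathbb E\|\hat x-x^\star\|^2=\frac{R^2}{\beta_T^2}.$$

For a Markov chain and $\kappa\ge 2$, Theorem 3 and Proposition 1 give, on every admissible family,
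$$\mathbb P\left(\|z_T-x^\star\|\le2^{-k/2}R\right)\ge\mathbb P(S_k\le T).\tag{2}$$
For fixed $\delta$, this matches Theorem 2 up to the constant in the exponent.

**Remark 1 (Noise at the optimum).** Let the chain be ergodic with stationary law $\pi$, and let $x^\star$ minimize $f$. Under the assumptions of Theorem 3, Corollary 1 of Even (2023) bounds the mean squared error of suitably tuned MC-SGD by
$$2e^{-T/\kappa}\|x_0-x^\star\|^2+\tilde O\big(\kappa\tau_{\rm mix}\sigma_\star^2/(\mu^2T)\big).$$
Running $T$ steps of MC-ITEM first replaces the first term by at most $4\|z_0-x^\star\|^2\,\mathbb E[\beta_T^{-2}]$. The second term keeps its order, because $e^{-T/\kappa}\le\kappa/T$. We do not claim that this noise term is optimal.

## 6 Discussion of our results

### 6.1 The complexity on standard graphs

Let $T(\varepsilon)$ be the least $T$ such that, in every dimension, some procedure achieves $\|\hat x-x^\star\|\le\varepsilon R$ with probability at least $1/2$ on every admissible family.

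**Corollary 2.** There is a numerical constant $\varepsilon_0>0$ such that, for $\kappa\ge2$, $\varepsilon\le\varepsilon_0$ and every chain as in Definition 3,
$$T(\varepsilon)=\Theta\big(\tau_{\rm int}\ln(1/\varepsilon)\big),$$
with numerical constants. The order of $\tau_{\rm int}$ for some standard chains is given in Table 1.

| Sampling scheme on $n$ states | Order of $\tau_{\rm int}$ |
|---|---|
| Lazy walk on the cycle | $\min(\kappa^{2/3},\sqrt{n\kappa})$ |
| Lazy walk on the 2-dimensional torus | $\min(\kappa/\ln\kappa,\sqrt{n\kappa})$ |
| Lazy walk on a torus of fixed dimension $D\ge3$ | $\min(\kappa,\sqrt{n\kappa})$ |
| Independent uniform sampling | $\min(\kappa,\sqrt{n\kappa})$ |
| Deterministic cyclic order | $\min(\kappa,\sqrt{n\kappa})$ |

*Table 1: Optimal number of steps per digit. The guarantee for MC-SGD is $\kappa$ in every row.*

The proof is in Appendix D. For $n\ge\kappa$, Even's rate is optimal in the last three rows, and it can be improved in the first two. The boundary is the one between transience and recurrence of the walk on $\mathbb Z^D$. On a cycle with $n\ge\kappa^{1/3}$, the bounds recalled in Section 1 give nothing better than $\kappa$, while the true order is $\kappa^{2/3}$.

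### 6.2 Deterministic orders

By the bound on block lengths, MC-ITEM needs $O(\min(\kappa,\sqrt{n\kappa}))$ steps per digit in any order. Without interpolation, deterministic methods need $\Omega(n\sqrt\kappa)$ steps per digit for large $\kappa$ (Woodworth and Srebro, 2016).

For the cyclic order, the optimal asymptotic contraction factor $\rho=\lim_T\beta_T^{-1/T}$ is the unique root in $(0,1)$ of
$$(1-\rho)(1-\rho^{2n})=\frac{1+\rho}{\kappa},\tag{3}$$
as shown in Appendix D. It equals ITEM's factor $1-1/\sqrt\kappa$ for $n=1$, and tends to the factor $(\kappa-1)/(\kappa+1)$ of gradient descent as $n\to\infty$.

### 6.3 Scope

Each $f_v$ determines $x^\star$ on its own, so the problem is difficult only because the sequence is imposed. Taking several successive gradients at one node amounts to repeating its state in the sequence.

MC-ITEM needs $\mu$, $L$ and memory indexed by the states. The lower bounds need a dimension that grows with the other parameters. The rate is exact for fixed sequences only. For random ones it is sharp up to constants, and the constant $C$ that we obtain is very large.

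**Conclusion.** For smooth strongly convex functions with a common minimizer, the optimal dimension-free rate is set by the returns of the sampler to states it has already seen. A constant number of digits is gained for every $\kappa$ self-intersections, and no method can guarantee more.

## References

- M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. ICML, 2020.
- A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938, 2023.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 2022.
- M. Even. Stochastic gradient descent under Markovian sampling schemes. ICML, 2023. arXiv:2302.14428.
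- C. Guille-Escuret, B. Goujaud, A. Ibrahim and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342, 2022.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.
- H. Hendrikx. A principled framework for the design and analysis of token algorithms. Preprint, 2022.
- G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 2018.
- A. Mishkin, M. Pilanci and M. Schmidt. Faster convergence of stochastic accelerated gradient descent under interpolation. arXiv:2404.02378, 2024.
- K. Novoselov, Y. Dorn, D. Dvinskikh and A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026.
- W. Powell and H. Lyu. Stochastic optimization with arbitrary recurrent data sampling. ICML, 2024.
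- A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Mathematical Programming*, 2023.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. NeurIPS, 2021.
- K. Zhou, Q. Ding, F. Shang, J. Cheng, D. Li and Z.-Q. Luo. Direct acceleration of SAGA using sampled negative momentum. AISTATS, 2019.
- F. Zhu, R. W. Heath Jr. and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

## A Preliminary results: proof of Proposition 1

Let $\bar h_v(t)$ be the increment at the last visit to $v$ before time $t$, or $0$ if there is none. Summing (1) gives
$$\beta_t^2=1+\kappa\sum_v\bar h_v(t)^2.\tag{4}$$
Equation (1) also reads $h_t^2-(h_t^-)^2=qh_t(\beta_t+\beta_{t+1})$. Hence
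$$h_t\ge q(\beta_t+\beta_{t+1}),\qquad q\beta_t\le h_t-h_t^-\le2q\beta_{t+1}.\tag{5}$$
The first inequality gives $\beta_{t+1}/\beta_t\ge(\kappa+1)/(\kappa-1)$. For $J=[s,t)$, the second gives
$$q\beta_sN_v(J)\le\bar h_v(t)-\bar h_v(s)\le2q\beta_tN_v(J).$$

**Lower bound.** By (4),
$$\beta_t^2-\beta_s^2\ge\kappa\sum_v\big(\bar h_v(t)-\bar h_v(s)\big)^2\ge q\beta_s^2I(J).$$
So $\beta^2$ at least doubles over each block.

**Upper bound.** By (4) and the triangle inequality, $\beta_t-\beta_s\le2\beta_t\sqrt{I(J)/\kappa}$. So $\beta$ at most doubles over an interval with $I(J)\le\kappa/16$. Also by (4), $h_t\le\sqrt q\,\beta_{t+1}$, so one step multiplies $\beta$ by at most $4$ when $\kappa\ge2$.

Cut an interval with $I<\kappa$, from left to right, into minimal intervals with $I>\kappa/16$ and a remainder. By superadditivity there are at most $15$ minimal intervals. So $\beta$ grows by a factor at most $8^{15}\cdot2$ over the whole interval. A block is such an interval followed by one step. A block, complete or not, therefore contributes a factor at most $8^{16}=2^{48}$. ∎

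## B Lower bounds

By translation we take $z_0=0$. The scaling $f\mapsto a^2f(\cdot/a)$ preserves Assumption 1, so it suffices to bound the error relative to $\|x^\star\|$.

### B.1 Smoothing and random rotation

We combine two standard tools: smoothing a maximum (Guzmán and Nemirovski, 2015; Drori and Taylor, 2022) and rotating the instance at random (Woodworth and Srebro, 2016; Carmon et al., 2020).

For a convex Lipschitz function $H$ on $\mathbb R^d$, define
$$
\begin{aligned}
f_H(x)&=\frac{\mu}{1-q}\min_y\Big\{H(y)+\tfrac12\|y\|^2+\tfrac{\kappa-1}2\|y-x\|^2\Big\}\\
&=\frac\mu2\|x\|^2+\frac\mu{1-q}\min_y\Big\{H(y)+\tfrac\kappa2\|y-(1-q)x\|^2\Big\},
\end{aligned}
$$
and let $y_H(x)$ be the minimizing point.

The first line shows that $f_H$ is a Moreau envelope. It is $L$-smooth, its gradient is $L(x-y_H(x))$, and it has the same minimizer as $H+\frac12\|\cdot\|^2$. The second line shows that $f_H$ is $\mu$-strongly convex, that $y_H$ is $1$-Lipschitz, and that
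$$(1-q)x-y_H(x)\in q\,\partial H(y_H(x)).\tag{6}$$
Put $\Lambda_\star(y)=\langle x^\star,x^\star-y\rangle$. If $H\ge\Lambda_\star$ and $H(x^\star)=0$, then $-x^\star\in\partial H(x^\star)$, so $x^\star$ minimizes $f_H$.

Fix a finite-dimensional Euclidean space $E$ containing $x^\star$, viewed as a subspace of $\mathbb R^d$. A *piece* is a function
$$\Lambda(y)=\alpha+\varrho\|y-c\|-\langle g,y\rangle$$
with $\varrho\ge0$, *center* $c\in E$ and *slope* $g\in E$. Each state $v$ will receive a finite set $\mathcal P_v$ of pieces, which contains $\Lambda_\star$ and whose members are all nonpositive at $x^\star$. We set $f_v=f_{\max\mathcal P_v}$. Assumptions 1 and 2 then hold.

**Lemma 1.** Let $H$ be a maximum of finitely many pieces, with centers $c_i$ and slopes $g_i$. If $e$ is orthogonal to $x$ and to all the $c_i$, then
$$\langle y_H(x),e\rangle\le q\max\big(0,\max_i\langle g_i,e\rangle\big).$$

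*Proof.* Let $y=y_H(x)$ and suppose that $\langle y,e\rangle>0$. Then $y\ne c_i$, and the gradient of $\|\cdot-c_i\|$ at $y$ has a positive inner product with $e$. The set $\partial H(y)$ consists of convex combinations of gradients of pieces. Taking the inner product of (6) with $e$ gives the claim. ∎

We say that a sequence $v_0,\dots,v_{T-1}$ is *confined to* $W$ if there are subspaces $\{0\}=W_0\subset\dots\subset W_T=W\subset E$, nonempty sets $\mathcal A_t\subset\mathcal P_{v_t}$, and a margin $\omega>0$ independent of $d$, with the following two properties. Here $H_t=\max\mathcal A_t$.

- **(a)** The centers and slopes of the pieces of $\mathcal A_t$ lie in $W_{t+1}$.
- **(b)** If $x\in W_t\oplus E^\perp$ and $y=y_{H_t}(x)$, then $H_t(y)\ge\Lambda(y)+\omega(1+\|y\|)$ for all $\Lambda\in\mathcal P_{v_t}\setminus\mathcal A_t$.

When (a) holds, the point $y$ in (b) lies in $W_{t+1}\oplus E^\perp$. To see this, apply Lemma 1 to $\pm e$ for $e\in E\cap W_{t+1}^\perp$.

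**Lemma 2.** Suppose that the sequence is confined to $W$, and let $\eta,\delta>0$. For all sufficiently large $d$, the following holds. If $Q$ is a uniformly random orthogonal matrix, then every procedure run on the functions $f_v(Q^\top\cdot)$ satisfies
$$\mathbb P\big(\|\hat x-Qx^\star\|\ge\operatorname{dist}(x^\star,W)-\eta\big)\ge1-\delta .$$

*Proof.* Let $\Pi_t$ be the orthogonal projection onto $E\cap W_t^\perp$, and let $\Gamma$ be a common Lipschitz constant of the pieces.

We first show that, for a small $\zeta\in(0,1/2]$ independent of $d$, the functions $f_{v_t}$ and $f_{H_t}$ have the same value and gradient at every $x$ with $\|\Pi_tx\|\le\zeta\|x\|$. Put $x'=x-\Pi_tx$, $y=y_{H_t}(x)$ and $y'=y_{H_t}(x')$. By (6),
$$\|y-y'\|\le\zeta\|x\|\le2\zeta\|x'\|\le\frac{2\zeta(\|y'\|+q\Gamma)}{1-q}.$$
For small $\zeta$ this gives $2\Gamma\|y-y'\|\le\omega(1+\|y'\|)$. By (b) at $x'$, the function $\max\mathcal P_{v_t}$ then equals $H_t$ at $y$. It is at least $H_t$ everywhere. So the two minimization problems have the same solution and value, which proves the claim.

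Now fix the seed, and consider the run in which step $t$ is answered with $f_{H_t}(Q^\top\cdot)$. By (a), this function depends on $Q$ only through its restriction to $W_{t+1}$. Writing $x_T=\hat x$, each $x_t$ is therefore determined by $Q|_{W_t}$. Given this restriction, $Q$ maps $E\cap W_t^\perp$ uniformly into $(QW_t)^\perp$. Hence
$$\mathbb E\big[\|\Pi_tQ^\top x_t\|^2\ \big|\ Q|_{W_t}\big]\le\frac{\dim E}{d}\|x_t\|^2 .$$
By Markov's inequality, $\|\Pi_tQ^\top x_t\|\le\zeta\|x_t\|$ holds for all $t\le T$ with probability at least $1-(T+1)\dim E/(d\zeta^2)$. On this event the run coincides with the true one, by induction on $t$.

On the same event, if $\|\hat x\|\ge2\|x^\star\|$, the error is at least $\|x^\star\|\ge\operatorname{dist}(x^\star,W)$. Otherwise it is at least $\|\Pi_Tx^\star\|-2\zeta\|x^\star\|$. We conclude by taking $\zeta$ small and then $d$ large. ∎

### B.2 Proof of Theorem 1

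**The instance.** For $t<T$, let $t^+$ be the time of the next visit to $v_t$, or $T$ if there is none before $T$. Set $\lambda_t=\beta_{t+1}/h_t$ for $t<T$, and $\lambda_T=1$. By (5), $1<\lambda_t<\kappa$ for $t<T$.

Fix $\eta>0$. We define positive numbers $a_T,\dots,a_0$ backwards, with the notation
$$r_t=\sum_{s=t}^Ta_s^2,\qquad m_t=\lambda_ta_t^2-r_t .$$
Take $a_T=1$, so that $m_T=0$. For $t<T$, define $a_t$ by
$$(\lambda_t-1)(1-q\lambda_t)\,a_t^2=r_{t+1}+m_{t^+}+\eta.\tag{7}$$
By backward induction this is well defined, and $m_t=(\lambda_t-1)a_t^2-r_{t+1}\ge m_{t^+}\ge0$.

Let $u_0,\dots,u_T$ be an orthonormal basis of $E$. Set $x^\star=\sum_ta_tu_t$ and $\omega=\eta/(1+T\|x^\star\|)$. For $0\le t\le T$, let
$$\Lambda_t(y)=\Big\langle\sum_{s<t}a_su_s+\lambda_ta_tu_t,\ x^\star-y\Big\rangle+\omega(T-t)\big(\|y\|-\|x^\star\|\big).$$
These pieces vanish at $x^\star$, and $\Lambda_T=\Lambda_\star$. We take $\mathcal P_v=\{\Lambda_t:t<T,\ v_t=v\}\cup\{\Lambda_T\}$.

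**Confinement.** Let $W_t=\operatorname{span}(u_s:s<t)$ and $\mathcal A_t=\{\Lambda_s:s\le t,\ v_s=v_t\}$. Property (a) is clear.

For $y$ as in (b), Lemma 1 gives $\langle y,u_t\rangle\le q\lambda_ta_t$, and $\langle y,u_s\rangle=0$ for $s>t$. An omitted piece $\Lambda_j$ has $j\in\{t^+,(t^+)^+,\dots,T\}$, so $m_j\le m_{t^+}$. The inner-product part of $\Lambda_t(y)-\Lambda_j(y)$ is
$$
\begin{aligned}
&(\lambda_t-1)a_t\big(a_t-\langle y,u_t\rangle\big)-\sum_{t<s<j}a_s^2-\lambda_ja_j^2\\
&\qquad\ge(\lambda_t-1)(1-q\lambda_t)a_t^2-r_{t+1}-m_j\ \ge\ \eta .
\end{aligned}
$$
The remaining part is at least $\omega\|y\|-\omega T\|x^\star\|$. The sum is at least $\omega(1+\|y\|)$, which is (b). The sequence is thus confined to $W_T$, and $\operatorname{dist}(x^\star,W_T)=1$.

**The norm of $x^\star$.** We claim that, for $t<T$,
$$\beta_{t+1}^2r_{t+1}+\kappa h_t^2(m_{t^+}+\eta)=\beta_t^2r_t+\kappa(h_t^-)^2m_t.\tag{8}$$
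Both sides are equal to
$$\beta_t(\kappa h_t-\beta_{t+1})\,a_t^2+(\beta_{t+1}^2-\kappa h_t^2)\,r_{t+1}.$$
For the left side, use (7) and $h_t^2(\lambda_t-1)(1-q\lambda_t)=\beta_t(h_t-q\beta_{t+1})$. For the right side, use $r_t=a_t^2+r_{t+1}$, $m_t=\beta_ta_t^2/h_t-r_{t+1}$ and
$$\kappa(h_t^-)^2=h_t(\kappa h_t-\beta_t-\beta_{t+1})=\kappa h_t^2-\beta_{t+1}^2+\beta_t^2 .$$

Now sum (8) over $t<T$. The terms in $m$ cancel, because $h^-_{t^+}=h_t$ when $t^+<T$, $m_T=0$, and $h_t^-=0$ at first visits. We obtain
$$\|x^\star\|^2=r_0=\beta_T^2+\eta\kappa\sum_{t<T}h_t^2 .$$
For small $\eta$, Lemma 2 gives the bound of the theorem on average over $Q$, and hence for some fixed $Q$. ∎

### B.3 An instance that does not depend on the trajectory

Let $w_{v,j}>0$, for $v\in\mathcal V$ and $j\ge1$, be weights with $\sum_j1/w_{v,j}\le1$ for every $v$. For an interval $J$, set
$$\operatorname{cost}(J)=\sum_v\sum_{j=1}^{N_v(J)}w_{v,j}.$$
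We call $J$ *cheap* if $\operatorname{cost}(J)\le\kappa/40000$.

**Lemma 3.** Given $T$ and the weights, there are sets of pieces $(\mathcal P_v)$ as in Section B.1, with $1\le\|x^\star\|\le1.01$, that have the following property. Every sequence for which $[0,T)$ can be cut into $p$ nonempty cheap intervals is confined to a subspace at distance at least $8^{-p}$ from $x^\star$.

*Proof.* **The instance.** Let $E$ have the orthonormal basis formed by vectors $u_k$ and $e_{k,v,j}$, for $0\le k\le T$, $v\in\mathcal V$ and $1\le j\le T$. We call $k$ the *level* of these vectors. Set
$$\gamma_k=8^{-k},\qquad c_k=\sum_{i<k}\gamma_iu_i,\qquad x^\star=c_{T+1}.$$
For $i>k$ we have $\|c_i-c_k\|^2\le1.02\gamma_k^2$ and $\|c_i-c_k\|\le1.01\gamma_k$. Define
$$b_{v,j}=3-\sum_{i<j}\frac1{w_{v,i}}\in[2,3],\qquad s_{v,j}=\sqrt{\frac{\kappa}{2w_{v,j}}},\qquad g_{k,v,j}=7u_k+s_{v,j}e_{k,v,j}.$$
The set $\mathcal P_v$ consists of $\Lambda_\star$ and of the pieces
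$$\Lambda_{k,v,j}(y)=\langle c_k,c_k-y\rangle+\gamma_k\Big[b_{v,j}\big(\gamma_k+\|y-c_k\|\big)-\langle g_{k,v,j},y\rangle\Big].$$
They satisfy $\Lambda_{k,v,j}(x^\star)\le\gamma_k^2(3\cdot2.01-7)<0$, as required.

**The subspaces.** Number the cheap intervals $0,\dots,p-1$. Let $t$ lie in interval $k$, and suppose that it is the $j$-th visit to $v=v_t$ within this interval. We attach the vector $g_{k,v,j}$ to time $t$.

Let $W_{t+1}$ be spanned by all basis vectors of level less than $k$, and by the vectors attached to the times of interval $k$ up to and including $t$. These subspaces increase with $t$. Let $\mathcal A_t$ consist of the pieces $\Lambda_{i,v,j'}$ with $i<k$, or with $i=k$ and $j'\le j$. Property (a) holds. Since $u_p\perp W_T$, we also have $\operatorname{dist}(x^\star,W_T)\ge8^{-p}$.

**Property (b).** Let $y$ be as in (b), so that $y\in W_{t+1}\oplus E^\perp$. Its component of level $k$ has the form $\sum\alpha_{v',j'}g_{k,v',j'}$, where the sum runs over attached vectors. By the Cauchy–Schwarz inequality and cheapness,
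$$|\langle u_k,y\rangle|=7\Big|\sum\alpha_{v',j'}\Big|\le7\Big(\sum\frac{2w_{v',j'}}\kappa\Big)^{1/2}\Big(\sum\alpha_{v',j'}^2s_{v',j'}^2\Big)^{1/2}\le\frac{\|y-c_k\|}{20}.$$
The vector $e_{k,v,j}$ is orthogonal to $W_t$ and to all centers. Lemma 1 therefore gives $\langle y,e_{k,v,j}\rangle\le q\gamma_ks_{v,j}$.

Write $\Delta=\gamma_k+\|y-c_k\|$. For a piece $\Lambda$, write $\bar\Lambda=\big(\Lambda(y)-\langle c_k,c_k-y\rangle\big)/\gamma_k$. Since $qs_{v,j}^2=1/(2w_{v,j})$, the newest piece of $\mathcal A_t$ satisfies
$$\bar\Lambda_{k,v,j}\ge\Big(b_{v,j}-\frac1{2w_{v,j}}\Big)\Delta-7\langle u_k,y\rangle\ge1.65\,\Delta .$$
There are two kinds of omitted pieces.

- For $j'>j$ we have $y\perp e_{k,v,j'}$, so
$$\bar\Lambda_{k,v,j'}\le\Big(b_{v,j}-\frac1{w_{v,j}}\Big)\Delta-7\langle u_k,y\rangle\le\bar\Lambda_{k,v,j}-\frac{\Delta}{2w_{v,j}}.$$
- For $i>k$, we use that $y$ is orthogonal to all levels above $k$. This gives $\langle c_i,c_i-y\rangle-\langle c_k,c_k-y\rangle=\|c_i-c_k\|^2-\gamma_k\langle u_k,y\rangle$, and hence
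$$\bar\Lambda_{i,v,j'}\le1.02\gamma_k+\frac{\|y-c_k\|}{20}+\frac38\Big(\frac{\gamma_k}8+1.01\gamma_k+\|y-c_k\|\Big)\le1.5\,\Delta .$$
The same bound holds for $\Lambda_\star$, which is the case $i=T+1$ without the bracket.

Each omitted piece is thus below $H_t(y)$ by at least $\gamma_k\Delta\min(0.15,1/(2w_{v,j}))$. Finally, $\Delta\ge\gamma_k(1+\|y\|)/3$. So (b) holds with a margin independent of $d$. ∎

### B.4 Choice of the weights and proof of Theorem 2

Let $X_v=N_v([0,S_1))$, and write $\mathbb P_v$ for the law of the chain started at $v$. Let $M_v$ be the least integer with $\mathbb P_v(X_v>M_v)\le1/2$. Then $1\le M_v\le\sqrt\kappa+1$ and $\mathbb P_v(X_v\ge M_v)>1/2$. We choose
$$w_{v,j}=M_v\,i(i+1),\qquad\text{where } i=\lceil j/M_v\rceil .$$
These weights satisfy $\sum_j1/w_{v,j}=1$. They are nondecreasing in $j$, so the cost is superadditive.

**Lemma 4.** If $\kappa\ge2$, then $\mathbb E\operatorname{cost}([0,S_1))\le384\kappa$ for every initial law.

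*Proof.* Let $F(s)=\min\{t>s:I([s,t))\ge\kappa\}$ be the end of a block started at time $s$. The function $F$ is nondecreasing, with $F(0)=S_1$ and $F(S_1)=S_2$. Hence
$$S_1\le F(s)\le S_2\qquad\text{for }s<S_1.\tag{9}$$
The event $\{s<S_1\}$ is determined by the trajectory up to time $s$.

Let $s$ be the time of visit number $iM_v+1$ to $v$, so that $\{X_v>iM_v\}=\{s<S_1\}$. If $X_v>(i+1)M_v$, then (9) gives $N_v([s,F(s)))>M_v$. By the strong Markov property, this has conditional probability at most $1/2$. Thus $\mathbb P(X_v>iM_v)\le2^{-i}\,\mathbb P(X_v\ge1)$, and
$$\mathbb E\sum_{j\le X_v}w_{v,j}\le M_v^2\,\mathbb P(X_v\ge1)\sum_{i\ge1}i(i+1)2^{1-i}=16M_v^2\,\mathbb P(X_v\ge1).$$

Now let $s$ be the time of the first visit to $v$. Given $s<S_1$, we have $N_v([s,F(s)))\ge M_v$ with probability at least $1/2$. By (9), this implies $N_v([0,S_2))\ge M_v$. Therefore
$$\sum_vM_v^2\,\mathbb P(X_v\ge1)\le2\,\mathbb E\,I([0,S_2)).$$
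By subadditivity of $\sqrt I$, a block has $I\le(\sqrt\kappa+1)^2\le3\kappa$, and so $I([0,S_2))\le12\kappa$. The expected cost is at most $16\cdot2\cdot12\kappa$. ∎

*Proof of Theorem 2.* **The case $\kappa\ge10^{10}$.** A single time has cost $2M_v\le2\sqrt\kappa+2$, so it is cheap. Cut each block, from left to right, into maximal cheap intervals. The union of two consecutive intervals of a block is not cheap. By superadditivity, a block $J$ is thus cut into at most $1+80000\operatorname{cost}(J)/\kappa$ intervals.

Apply Lemma 4 at the stopping times $S_0,\dots,S_{k-1}$. The first $k$ blocks are cut into at most $C_1k$ intervals on average, where $C_1=1+80000\cdot384$. By Markov's inequality, outside an event of probability at most $\mathbb P(S_k<T)+\delta/2$, the interval $[0,T)$ can be cut into $p\le2C_1k/\delta$ nonempty cheap intervals.

Take the instance of Lemma 3, rotated by a uniformly random $Q$ that is independent of the chain. Condition on the trajectory, and apply Lemma 2 with $\eta=8^{-T}/4$ and failure probability $\delta/2$. There are finitely many sequences of length $T$ and finitely many cuts, so one threshold on $d$ serves for all of them.

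Outside an event of probability at most $\mathbb P(S_k<T)+\delta$, the error is then at least $\frac12\,8^{-2C_1k/\delta}\|x^\star\|$. This exceeds $e^{-Ck/\delta}\|x^\star\|$ for a large numerical constant $C$. The probability bound holds on average over $Q$, hence for some fixed $Q$.

**The case $2\le\kappa<10^{10}$.** Blocks have length at most $10^{10}$. If $T>10^{10}k$, then $S_k<T$ surely and there is nothing to prove. Otherwise, give all states the same function and regard the trajectory as part of the seed. Apply Theorem 1 to a constant sequence, with $\delta/2$ in place of $\delta$. Appendix A gives $\beta_T\le4^T$, so the error is at least $4^{-T}R/2$ with probability at least $1-\delta$. This exceeds $e^{-Ck/\delta}R$ for large $C$. ∎

## C MC-ITEM: proof of Theorem 3

After translating and dividing the functions by $\mu$, we may assume that $x^\star=0$, $\mu=1$ and $L=\kappa$. Put $\ell=\kappa-1$ and $\xi_v=\nabla f_v(0)$. Then $\|\xi_v\|\le\sigma$, where $\sigma$ is the original $\sigma_\star/\mu$. The function
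$$\varphi_v(x)=f_v(x)-f_v(0)-\langle\xi_v,x\rangle-\tfrac12\|x\|^2$$
is convex and $\ell$-smooth. Its value and gradient vanish at $0$.

To a point $x$ we associate
$$p=\nabla\varphi_v(x),\qquad u=x-\frac p\ell,\qquad\psi=\varphi_v(x)-\frac{\|p\|^2}{2\ell}.$$
The standard inequality $\varphi_v(x')\ge\varphi_v(x)+\langle p,x'-x\rangle+\|p-p'\|^2/(2\ell)$ becomes
$$\psi-\psi'\le\langle p,u-u'\rangle.\tag{10}$$
Taking either point to be $0$ gives $0\le\psi\le\langle p,u\rangle$. In particular, $\|u\|\le\|x\|$.

**One step.** Let $(u_v,\psi_v)$ be associated with the last point queried at $v$, and let both be zero before the first visit. With the values held before step $t$, define
$$\Phi_t=\beta_t^2\|z_t\|^2+\ell\sum_v\bar h_v^2\big(\psi_v+\langle\xi_v,u_v\rangle\big).$$
At step $t$, write $h=h_t$ and $\xi=\xi_{v_t}$. Let $(p,u,\psi)$ be associated with $x_t$, and let $(h_-,u_-,\psi_-,y_-)$ be the old values at $v_t$.

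Line 4 of the algorithm gives $\kappa y_-=\ell u_--\xi$ whenever $h_-\ne0$. By (1), $\ell h^2=\kappa h_-^2+2h\beta_t$. Lines 2 and 3 therefore read
$$\ell h^2x_t=h_-^2(\ell u_--\xi)+2h\beta_tz_t,\qquad\beta_{t+1}z_{t+1}=\beta_tz_t-h(p+\xi).\tag{11}$$
Add (10) for the new and old points, with weight $h_-^2$, to the inequality $\psi\le\langle p,u\rangle$, with weight $h^2-h_-^2\ge0$. This gives
$$h^2\psi-h_-^2\psi_-\le\langle p,\ h^2u-h_-^2u_-\rangle .$$
By (11), $\ell(h^2u-h_-^2u_-)=2h\beta_tz_t-h^2p-h_-^2\xi$. Hence
$$
\begin{aligned}
\Phi_{t+1}-\Phi_t&\le-2h\beta_t\langle p+\xi,z_t\rangle+h^2\|p+\xi\|^2+\langle p+\xi,\ 2h\beta_tz_t-h^2p-h_-^2\xi\rangle\\
&=(h^2-h_-^2)\,\langle p+\xi,\xi\rangle .
\end{aligned}\tag{12}
$$
If $\sigma=0$, then $\beta_T^2\|z_T\|^2\le\Phi_T\le\Phi_0=\|z_0\|^2$, which is the claim.

**Noise at the optimum.** Let $Z_t=\beta_t\|z_t\|$, and let $Y_t=\ell\sum_v\bar h_v^2\|u_v\|$ before step $t$. By (11), $h\|p+\xi\|\le Z_t+Z_{t+1}$. So (12) gives
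$$\Phi_{t+1}-\Phi_t\le\sigma h_t(Z_t+Z_{t+1}).$$
By (11) and $\|u\|\le\|x_t\|$, we also have $Y_{t+1}-Y_t\le2h_tZ_t+\sigma h_t^2$. Since $Z_T^2\le\Phi_T+\sigma Y_T$,
$$Z_T^2\le Z_0^2+\sum_{t<T}\big[\sigma h_t(3Z_t+Z_{t+1})+\sigma^2h_t^2\big].\tag{13}$$

Let $B_t=Z_0+2\sigma(\beta_t-1)$. Then
$$B_{t+1}^2-B_t^2=4\sigma h_tB_t+4\sigma^2h_t^2\ge\sigma h_t(3B_t+B_{t+1})+\sigma^2h_t^2 .$$
Suppose that $Z_t\le B_t$ for all $t<T$. Then (13) gives
$$Z_T^2-\sigma h_{T-1}Z_T\le B_T^2-\sigma h_{T-1}B_T .$$
Since $B_T\ge\sigma h_{T-1}$, this forces $Z_T\le B_T$. By induction the bound holds for all $T$, and dividing by $\beta_T$ proves the theorem. ∎

## D Proof of Corollary 2 and of the examples

Write $\tau=\tau_{\rm int}$. Since $\kappa\ge2$, we have $\tau\ge2$. The following two estimates hold for every initial law.

**Blocks are not too long.** Let $U$ be the number of distinct states visited in $[0,\tau)$. A state first visited at time $s<\tau$ receives on average $G(\tau)$ visits during $[s,s+\tau)\subset[0,2\tau)$. Hence $G(\tau)\,\mathbb EU\le2\tau$. With probability at least $1/2$ we thus have $U\le4\tau/G(\tau)$, and then $I([0,\tau))\ge\tau^2/U\ge\kappa/4$.

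Four such windows complete a block. By the Markov property, $\mathbb ES_1\le8\tau$, and so $\mathbb ES_k\le8k\tau$.

**Blocks are not too short.** For $T<\tau$,
$$\mathbb E\,I([0,T))\le2TG(\tau-1)\le\frac{2T\kappa}{\tau-1}\le\frac{4T\kappa}\tau .$$
So $\mathbb P(S_1\le\tau/64)\le1/16$. The expected number of blocks of length at most $\tau/64$ among the first $k$ is therefore at most $k/16$. With probability at least $7/8$ there are fewer than $k/2$ of them. Hence $\mathbb P(S_k\le k\tau/128)\le1/8$.

**The complexity.** For the upper bound, apply (2) with $k=\lceil2\log_2(1/\varepsilon)\rceil$ and $T=16k\tau$.

For the lower bound, let $\varepsilon_0=e^{-4C}$. Apply Theorem 2 with $\delta=1/4$ and $k=\lfloor\ln(1/\varepsilon)/(4C)\rfloor\ge1$. If $T\le k\tau/128$, the probability of success is at most $3/8$.

**Table 1.** The lazy simple random walk on $(\mathbb Z/m\mathbb Z)^D$, with $n=m^D$, has the eigenvalues $1-\frac1D\sum_{i\le D}\sin^2(\pi j_i/m)$ for $j\in(\mathbb Z/m\mathbb Z)^D$. Averaging their $k$-th powers gives the standard estimate $P^k(v,v)\asymp(k+1)^{-D/2}+1/n$, with constants that depend only on $D$. Therefore
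$$G(T)\asymp\frac Tn+\begin{cases}\sqrt T,&D=1,\\ \ln(1+T),&D=2,\\ 1,&D\ge3.\end{cases}$$
Independent uniform sampling has $G(T)=1+(T-1)/n$, and the cyclic order has $G(T)=\lceil T/n\rceil$. Solving $T\,G(T)\asymp\kappa$ gives the table.

**Equation (3).** The ratio $(1-\rho)(1-\rho^{2n})/(1+\rho)$ decreases from $1$ to $0$ on $[0,1]$, so (3) has a unique root $\rho$. For the cyclic order, $h_t^-=h_{t-n}$ when $t\ge n$. The sequences $\rho^{-t}$ and $(1-\rho)\rho^{-t-1}$, in place of $\beta_t$ and $h_t$, satisfy this recursion exactly when (3) holds.

The update of $(\beta_t,h_{t-1},\dots,h_{t-n})$ is nondecreasing in each coordinate and homogeneous of degree one. At time $n$ all coordinates are positive, so this vector lies between two positive multiples of the geometric solution. It stays between them at all later times. Hence $\beta_T^{-1/T}\to\rho$. ∎
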